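\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bA}{\bar A}
\newcommand{\bK}{\bar K}
\newcommand{\eps}{\varepsilon}
\newcommand{\jv}{\langle v\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The Lagrangian flow of the homogeneous Landau--Coulomb equation with rough initial data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based particle methods assume that a solution of the Landau equation is the pushforward of its initial datum under an invertible flow map. We prove this for the Coulomb kernel in $\R^3$, with no assumption on the initial score. The flow map exists, is unique and is invertible almost everywhere for every initial density with five moments. The same holds for measures that vanish on sets of Hausdorff dimension at most two. This dimension is optimal, since particles starting on a smooth surface branch according to an explicit Gaussian law. The main step is a partial regularity theorem at the initial time for supercritical data: outside a set of dimension at most one, the nonlinear equation behaves like a heat equation with a frozen diffusion matrix. We also justify the log-determinant formula for the density for $L^1$ data. Finally, when the score-matching loss tends to zero, we show that weak convergence of the computed densities forces convergence of the trajectories, the Jacobians and the entropy.
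\end{abstract}

\section{Introduction}

Collisions in a spatially homogeneous plasma are described by the Landau--Coulomb equation
\begin{equation}\label{landau}
\partial_t f_t=\nabla\cdot\int_{\R^3}A(v-v_*)\,(f_{t,*}\nabla f_t-f_t\nabla_*f_{t,*})\,dv_*,\qquad A(z)=\frac{\Pi(z)}{|z|}.
\end{equation}
Here $\Pi(z)$ is the orthogonal projection onto $z^\perp$, and a star denotes evaluation at $v_*$. In terms of the score $s_t=\nabla\log f_t$, this is the continuity equation
\begin{equation}\label{cont}
\partial_tf_t+\nabla\cdot(f_tU_t)=0,\qquad U_t=-\int_{\R^3}A(v-v_*)(s_t-s_{t,*})f_{t,*}\,dv_* .
\end{equation}
Deterministic particle methods \cite{CHWW} follow the characteristics of \eqref{cont}. Huang and Wang \cite{HW}, and also Ilin, Hu and Wang \cite{IHW}, proposed to learn $s_t$ by score-matching. The method of \cite{HW} is built on a flow map,
\begin{equation}\label{flow}
\frac{d}{dt}T(V,t)=U_t(T(V,t)),\qquad T(V,0)=V,\qquad f_t=T(\cdot,t)_\#f_0 .
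\end{equation}
Assuming that $T$ is invertible, they also recover the density along trajectories from
\begin{equation}\label{dens}
f_t(T(V,t))=\frac{f_0(V)}{J(V,t)},\qquad \log J(V,t)=\int_0^t(\nabla\cdot U_\tau)(T(V,\tau))\,d\tau .
\end{equation}
This paper asks when \eqref{flow} and \eqref{dens} are true. The difficulty is at $t=0$. For rough data, $\nabla U_t$ can be of size $1/t$ or larger, so many characteristics may leave the same point. In that case a deterministic method has no flow map to approximate.

Much is known about the density itself. Villani \cite{Vil} constructed H-solutions, and Guillen and Silvestre \cite{GS} excluded blow-up by showing that the Fisher information decreases. Solutions that are smooth for $t>0$ exist for data in the critical space $L^{3/2}$ \cite{GGL}, and for supercritical data of finite entropy \cite{Ji,DGGL}. Uniqueness holds under additional assumptions \cite{Fou,Tab}. Partial regularity at positive times is studied in \cite{GIJV}.

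The analysis of score-based methods concerns regular solutions. The KL estimate of \cite{HW} assumes a bounded nondegenerate kernel on the torus and a bounded score. Maxwell molecules are treated in \cite{IHW}, and a further KL estimate is proved in \cite{Ilin}. A particle limit for smooth perturbations of a Maxwellian is obtained in \cite{KLS}. To our knowledge, the existing estimates produce a flow map only for regular positive data, such as those of \cite{Tab}, where the Cauchy--Lipschitz theorem applies.

For the Vlasov--Poisson system, the corresponding question was settled by Ambrosio, Colombo and Figalli \cite{ACF}, building on the DiPerna--Lions theory \cite{DL}. Cont \cite{Cont1,Cont2} applies that theory to probability flows of linear Fokker--Planck equations, and shows how it can fail at time zero. It requires Sobolev or $BV$ bounds and a one-sided bound on the divergence, all integrable in time. These are not available for \eqref{cont} with rough data.

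We prove four results.
\begin{enumerate}
\item If the initial measure vanishes on sets of Hausdorff dimension at most two, the flow map exists, is unique and is invertible almost everywhere (Theorem \ref{thm:flow}). This covers all the finite entropy solutions of \cite{Ji}.
\item Outside a set of initial velocities of dimension at most one, the initial layer of \eqref{landau} is asymptotically linear (Theorem \ref{thm:layer}). The dimension one is optimal.
\item Formula \eqref{dens} holds for $L^1$ data (Theorem \ref{thm:dens}). For learned scores with vanishing loss, weak convergence of the densities implies convergence of trajectories and log-determinants (Theorem \ref{thm:learn}). No accuracy is required of the gradient of the learned score.
\item For data on a closed surface no flow map exists, and each particle receives an independent Gaussian label at time zero (Theorem \ref{thm:branch}).
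\end{enumerate}

The main obstacle is the nonlinearity. For supercritical data the diffusion matrix is unbounded as $t\to0$, so distant mass might reach a given point arbitrarily fast. We treat the dissipation of the Fisher information as a measure in velocity. A covering argument in the spirit of \cite{CKN} shows that it is subcritical at most points, and an induction over scales then keeps distant mass away. The last step of the proof of Theorem \ref{thm:flow} uses two known tools. One is the covariance formula for the Hessian of a Gaussian mixture, which underlies the matrix Harnack inequality \cite{Ham} and estimates for heat flow transport maps \cite{KM,MS}. The other is the method of local entropy averages \cite{HS}. The resulting condition on the datum is the one in McCann's theorem on monotone maps \cite{Mc}.

The paper is organized as follows. Section \ref{sec:2} sets up the problem and states the main theorem. Section \ref{sec:3} analyzes the initial layer, and Section \ref{sec:4} constructs the flow map. Density computation is treated in Section \ref{sec:5} and surface data in Section \ref{sec:6}. Section \ref{sec:7} concludes.

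\section{Lagrangian formulation}\label{sec:2}

\subsection{The class of solutions}

Let $K=\nabla\cdot A=-2z/|z|^3$, and set
\[
\bA_t=A*f_t,\qquad \bK_t=K*f_t,\qquad \Phi_t=|\cdot|^{-1}*f_t .
\]
Then $0\preceq\bA_t\preceq\Phi_t\,\mathrm{Id}$ and
\begin{equation}\label{nondiv}
U_t=-\bA_ts_t+\bK_t,\qquad \partial_tf_t=\bA_t:\nabla^2f_t+8\pi f_t^2 .
\end{equation}
The entropy, the Fisher information and the entropy dissipation are
\[
H(f)=\int f\log f,\quad I(f)=\int|s|^2f,\quad D(f)=\frac12\int q\,f,\quad q(v):=\int(s-s_*)\cdot A(v-v_*)(s-s_*)f_*\,dv_* .
\]
We call $f$ a \emph{regular solution} with datum $\mu$ if the following hold.
\begin{itemize}
\item[(A.1)] $\mu$ is a probability measure that is not supported in a plane. The $f_t$ are probability densities with bounded second moments, and $f_t\rightharpoonup\mu$ as $t\to0$.
\item[(A.2)] On $(0,\infty)\times\R^3$, $f$ is a positive classical solution, and all its $v$-derivatives are continuous.
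\item[(A.3)] $I(f_t)\le C(1+1/t)$, and there is $t_0\in(0,1]$ such that for every $R$,
\[
\int_{t/2}^t\int_{|v|<R}|\nabla^2\sqrt{f_\tau}|^2\,dv\,d\tau\le \frac{C_R}{t},\qquad 0<t\le t_0 .
\]
\end{itemize}
These conditions impose no local regularity on $\mu$.

\begin{proposition}\label{prop:exist}
Every probability measure with a finite fifth moment that is not supported in a plane is the datum of a regular solution.
\end{proposition}

The proof adapts \cite{Ji} and is given in Appendix \ref{app}. Our results apply to every regular solution, so we do not need uniqueness for \eqref{landau}.

Hardy's inequality gives
\begin{equation}\label{hardy}
\|\Phi_t\|_\infty\le I(f_t)^{1/2}\le Ct^{-1/2},\qquad t\le1 .
\end{equation}
For $\phi\in C_c^2$, the weak form of the equation is
\begin{equation}\label{weak}
\frac d{dt}\int\phi f_t=\int f_t\,\bA_t:\nabla^2\phi+\iint K(v-v_*)\cdot(\nabla\phi-\nabla\phi_*)f_tf_{t,*} .
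\end{equation}
Therefore
\begin{equation}\label{weak2}
\Big|\frac d{dt}\int\phi f_t\Big|\le C\|\nabla^2\phi\|_\infty\int_{\operatorname{supp}\phi}\Phi_tf_t,\qquad
\Big|\int\phi f_t-\int\phi\,d\mu\Big|\le C\sqrt t\,\|\nabla^2\phi\|_\infty\quad(t\le1).
\end{equation}
The second bound extends to $\phi\in C_b^2$ by truncation.

We will use the chain rule for the entropy \cite[Chapter 10]{AGS}. It states that if a curve of probability densities with finite second moments solves a continuity equation with $\iint|U|^2f<\infty$ and $\int I(f_t)\,dt<\infty$, then $H(f_t)$ is absolutely continuous with derivative $\int U\cdot\nabla f$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{speed}
|U_t|^2\le\Phi_t\,q_t,\qquad D\le 2I^{3/2}.
\end{equation}
So the chain rule applies away from $t=0$. Jensen's and Sobolev's inequalities also give $H\le\frac32\log\|f\|_{L^3}\le\frac32\log(CI)$. Hence, for $0<a<b$ and $t\le1$,
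\begin{equation}\label{ent}
H(f_b)+\int_a^bD(f_\tau)\,d\tau=H(f_a),\qquad \int_t^1D(f_\tau)\,d\tau\le C\log(e/t).
\end{equation}

\subsection{Characteristics and the flow map}

Throughout, $r_k=2^{-k}$ and $\cI_k=[r_{k+1}^2,r_k^2]$. A \emph{characteristic} is a continuous curve $X:[0,\infty)\to\R^3$ with $\dot X_t=U_t(X_t)$ for $t>0$. At positive times $U$ is locally Lipschitz in $v$. Thus two characteristics that meet at a positive time coincide.

\begin{lemma}\label{lem:P}
There is exactly one probability measure $\PP$ on characteristics under which $X_t$ has density $f_t$ for every $t>0$. Under $\PP$, $X_0$ has law $\mu$.
\end{lemma}
\begin{proof}
By \eqref{hardy}, \eqref{speed} and \eqref{ent}, $\int_{\cI_k}\int|U|f\le C\sqrt{(k+1)r_k}$. So $|U|f$ is integrable on bounded time intervals. Under this condition, the superposition principle \cite{AC} represents a nonnegative solution of the continuity equation by a measure on integral curves. The measure is unique because $X\mapsto X_t$ is injective on characteristics for $t>0$.
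\end{proof}

Write $\PP=\int\PP_V\,\mu(dV)$, where $\PP_V$ is the conditional law given $X_0=V$. A flow map as in \eqref{flow} exists exactly when $\PP_V$ is a Dirac mass for $\mu$-a.e.\ $V$. We can now state the main theorem.

\begin{theorem}[Existence and uniqueness of the flow map]\label{thm:flow}
Let $f$ be a regular solution whose datum $\mu$ vanishes on all Borel sets of Hausdorff dimension at most two. Then there is a Borel map $T$ with the following properties.
\begin{enumerate}
\item[(i)] For $\mu$-a.e.\ $V$, $T(V,\cdot)$ is a characteristic starting at $V$. Moreover $T(\cdot,t)_\#\mu=f_t$ for all $t>0$.
\item[(ii)] For $t>0$, $T(\cdot,t)$ is a bijection from a set of full $\mu$-measure onto a set of full Lebesgue measure.
\item[(iii)] Let $T'(V,\cdot)$ be any measurable selection of characteristics starting at $V$. If $T'(\cdot,t)_\#\mu$ is absolutely continuous for one $t>0$, then $T'=T$ $\mu$-a.e.
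\end{enumerate}
\end{theorem}

\section{Analysis of the initial layer}\label{sec:3}

In this section $f$ is an arbitrary regular solution. Whenever the integral converges absolutely, set
\[
A_V=\int A(V-w)\,\mu(dw).
\]
This matrix is positive definite, because $\mu$ is not supported in a line. Let $G_t$ be the centered Gaussian density with covariance $2tA_V$, and let $g_t=G_t*\mu$. Then $g$ depends on $V$ and solves the frozen equation $\partial_tg=A_V:\nabla^2g$.

\begin{theorem}[Partial regularity at the initial time]\label{thm:layer}
There is a Borel set $\Sigma$ of Hausdorff dimension at most one, outside which $A_V$ is defined and the following estimates hold for some $\delta=\delta(V)>0$. They hold as $t\to0$, uniformly on $|v-V|\le L\sqrt t$, for each fixed $L$.
\begin{enumerate}
\item[(i)] For every $V\notin\Sigma$, \ $tf_t(v)+|\bA_t(v)-A_V|=O(t^\delta)$.
\item[(ii)] For $\mu$-a.e.\ $V\notin\Sigma$,
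\[
\Big|\frac{f_t(v)}{g_t(v)}-1\Big|+\sqrt t\,\big|U_t(v)+A_V\nabla\log g_t(v)\big|=O(t^\delta).
\]
\end{enumerate}
\end{theorem}

The dimension cannot be lowered. If $\mu$ dominates a multiple of the length measure on a segment, the integral defining $A_V$ diverges on that segment.

\subsection{The exceptional set}

Let $e_t=f_t+t^2|\nabla^2\sqrt{f_t}|^2$. The embedding $H^2\subset L^\infty$ on a ball of radius $\sqrt t$ gives
\begin{equation}\label{sob}
f_t(v)\le Ct^{-3/2}\int_{B(v,\sqrt t)}e_t .
\end{equation}
For $\rho^2\le t_0$, define
\[
\nu_\rho=\mu+\Big(1+\frac1\rho\int_0^{\rho^2}t^{-1/2}e_t\,dt\Big)dv,\qquad m(V,\rho)=\nu_\rho(B(V,\rho)).
\]
Summing (A.3) over dyadic intervals gives $\nu_\rho(B(0,R))\le C_R$, uniformly in $\rho$. Also $m(V,\rho)\ge\rho^3$, and $\rho\,m(V,\rho)$ is nondecreasing in $\rho$. We define $\Sigma$ by
\[
V\notin\Sigma\iff m(V,\rho)=O(\rho^{1+\eta})\text{ as }\rho\to0,\text{ for some }\eta\in(0,1).
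\]

\begin{lemma}\label{lem:dim}
The Hausdorff dimension of $\Sigma$ is at most one.
\end{lemma}
\begin{proof}
Fix $\eta$ and $R$. Every point of $\Sigma\cap B(0,R)$ belongs to infinitely many of the sets $\{|V|<R: m(V,r_k)>r_k^{1+\eta}\}$. The local bound on $\nu_{r_k}$ shows that a maximal $2r_k$-separated subset of the $k$-th set has at most $Cr_k^{-1-\eta}$ points. Thus $\Sigma\cap B(0,R)$ has zero $(1+2\eta)$-dimensional measure.
\end{proof}

From now on we fix $V\notin\Sigma$ and a corresponding $\eta$. We write $B_\rho=B(V,\rho)$ and $m(\rho)=m(V,\rho)$. Constants implicit in $\lesssim$ may depend on $V$. With $f_0=\mu$, set
\[
M(\rho)=\sup_{0\le t\le\rho^2}f_t(B_\rho),\qquad N_\rho(t)=\sup_{v\in\R^3}\int_{B_\rho}\frac{f_t(w)}{|v-w|}\,dw .
\]
The next lemma shows that mass does not accumulate at $V$.

\begin{lemma}\label{lem:mass}
The matrix $A_V$ is defined. For small $\rho$, $0<t\le\rho^2$ and $v\in B_\rho$,
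\begin{gather}
M(\rho)\lesssim m(32\rho)\lesssim\rho^{1+\eta},\qquad \int_0^{\rho^2}N_\rho(\tau)\,d\tau\lesssim\rho^{2+\eta},\label{m1}\\
\Phi_t(v)\lesssim1+N_{2\rho}(t),\qquad \int_{B_{2\rho}^c}\frac{f_t(w)}{|v-w|^{1+j}}\,dw\lesssim\rho^{\eta-j}\quad(j=1,2),\label{m2}\\
|\bA_t(v)-A_V|\lesssim N_{2\rho}(t)+\rho^{\eta/4}.\label{m3}
\end{gather}
\end{lemma}
\begin{proof}
Split the integral defining $N_\rho$ at $|v-w|=\sqrt t$ and use \eqref{sob}. This gives $N_\rho(t)\le Ct^{-1/2}\int_{B_{2\rho}}e_t$ for $t\le\rho^2$. Together with the definition of $m$, it yields
\begin{equation}\label{m4}
\int_0^{\rho^2}N_\rho\,dt\le C\rho\,m(2\rho),\qquad \int_0^{\rho^2}f_t(B_\rho)\,dt\le\rho^2m(\rho).
\end{equation}
Let $\sigma_k=4^{-k}\sqrt{t_0}/2$ and $S_k=\sigma_0^{-1}+\sum_{j\le k}M(\sigma_j)/\sigma_j$. For $t\le\sigma_k^2$ and $v\in B_{\sigma_k/2}$, a decomposition into annuli gives $\Phi_t(v)\le N_{\sigma_k}(t)+CS_k$. Apply \eqref{weak2} to a cutoff that equals one on $B_{\sigma_{k+1}}$ and is supported in $B_{\sigma_k/2}$. Using \eqref{m4} and $M(\sigma_k)\le\sigma_kS_k$, we get
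\[
M(\sigma_{k+1})\le\mu(B_{\sigma_k})+\frac{C}{\sigma_k^2}\int_0^{\sigma_k^2}\big[M(\sigma_k)N_{\sigma_k}(t)+S_kf_t(B_{\sigma_k})\big]dt\le CS_k\,m(2\sigma_k).
\]
Hence $S_{k+1}\le S_k\,(1+Cm(2\sigma_k)/\sigma_k)$. Since $V\notin\Sigma$, the infinite product converges and $S_k$ is bounded. This proves \eqref{m1}. Summing \eqref{m1} over annuli gives \eqref{m2} and the convergence of $A_V$.

For \eqref{m3}, let $\ell=\rho^{1/4}$, and let $\chi$ be a cutoff equal to one on $B_\ell$ and supported in $B_{2\ell}$. Summing over annuli again,
\[
\int\chi(w)|A(v-w)|f_t(w)\,dw+\int\chi(w)|A(V-w)|\,\mu(dw)\lesssim N_{2\rho}(t)+\ell^\eta .
\]
The remaining kernel $\psi(v,w)=(1-\chi(w))A(v-w)$ satisfies $|\nabla_v\psi|\le C\ell^{-2}$ and $|\nabla_w^2\psi|\le C\ell^{-3}$. By \eqref{weak2},
\[
\Big|\int\psi(v,w)f_t(w)\,dw-\int\psi(V,w)\,\mu(dw)\Big|\lesssim\rho\ell^{-2}+\rho\ell^{-3}\lesssim\rho^{1/4}.\qedhere
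\]
\end{proof}

\subsection{Comparison with the frozen equation}

We need estimates on a region slightly wider than a parabola. For small $\kappa>0$, and with $C_0=2^{10}$, put
\begin{equation}\label{scales}
r=\sqrt t,\qquad \rho=r^{1-\kappa},\qquad \Lambda=r^{-4}\rho\,m(C_0\rho)\ge1,
\end{equation}
and
\[
\Omega_t=\{v\in B_\rho: f_t(v)\ge r^{8\kappa}\Lambda\},\qquad E_t=U_t+A_V\nabla\log g_t .
\]
Constants may now also depend on $\kappa$. We write $O(r^\infty)$ for a quantity that is $O(r^p)$ for every $p$.

\begin{proposition}\label{prop:freeze}
Let $V\notin\Sigma$, and let $\kappa$ be small enough depending on $V$. For small $t$ and $j=0,1,2$, we have on $B_\rho$
\begin{gather}
|\bA_t-A_V|+r|\nabla\bA_t|+r|\bK_t|+r^2|\nabla\bK_t|+r^2\Lambda\lesssim r^{40\kappa},\label{f1}\\
r^j|\nabla^jf_t|+r^j|\nabla^jg_t|\lesssim\Lambda,\qquad r^j|\nabla^j(f_t-g_t)|\lesssim r^{40\kappa}\Lambda .\label{f2}
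\end{gather}
Consequently,
\begin{equation}\label{f3}
|f_t/g_t-1|+r|E_t|+r^2|\nabla E_t|\lesssim r^{16\kappa}\qquad\text{on }\Omega_t .
\end{equation}
\end{proposition}
\begin{proof}
Take $\kappa\le\eta/10$. Then
\begin{equation}\label{small}
\rho^2\Lambda\lesssim\rho^{4+\eta}r^{-4}\le r^{\eta/2},\qquad \rho^{\eta/4}\le r^{\eta/5},\qquad M(16\rho)\lesssim r^3\Lambda .
\end{equation}

\emph{Step 1: a pointwise bound.} Let $h(\tau)=\|f_\tau\|_{L^\infty(B_{16\rho})}$. By \eqref{sob},
\[
\int_{t/4}^th\,d\tau\lesssim r^2\Lambda\lesssim1 .
\]
Interpolation between $L^1$ and $L^\infty$ gives $N_{16\rho}\lesssim M(16\rho)^{2/3}h^{1/3}$. So by \eqref{m1} and \eqref{m2}, $|\bA_\tau|\lesssim1+\rho^{2/3}h^{1/3}$ on $B_{8\rho}$.

Let $\chi$ be a cutoff equal to one on $B_{4\rho}$ and supported in $B_{8\rho}$, and let $y(\tau)=\max\chi^3f_\tau$. At a maximum point we have $\chi\nabla f=-3f\nabla\chi$ and $\nabla^2(\chi^3f)\preceq0$. Therefore, at that point,
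\[
\chi^3\bA:\nabla^2f\le C\rho^{-2}|\bA|\,\chi f\le C\rho^{-2}|\bA|\,y^{1/3}h^{2/3}.
\]
By \eqref{nondiv}, for a.e.\ $\tau\in[t/4,t]$,
\[
(y^{2/3})'\lesssim\rho^{-2}h^{2/3}+\rho^{-4/3}h+h\,y^{2/3}.
\]
The time integrals of the first two terms are $\lesssim\Lambda^{2/3}+(r^2\Lambda)^{1/3}\Lambda^{2/3}\lesssim\Lambda^{2/3}$. There is a time in $[t/4,t/2]$ at which $h\lesssim\Lambda$. Gr\"onwall's inequality from that time gives
\[
f\lesssim\Lambda\qquad\text{on }[t/2,t]\times B_{4\rho}.
\]

\emph{Step 2: derivatives.} Step 1, \eqref{m2}, \eqref{m3} and \eqref{small} give, on $[t/2,t]\times B_{2\rho}$,
\[
|\bA-A_V|\lesssim r^{\eta/5},\qquad |\nabla\bA|+|\bK|\lesssim\rho\Lambda+\rho^{\eta-1}\lesssim r^{\eta/2-1}.
\]
For $v_0\in B_{3\rho/2}$, the function $F(\tau,x)=f_{t\tau}(v_0+rx)/\Lambda$ is bounded on $[\frac12,1]\times B(0,2)$. It solves
\[
\partial_\tau F=\bA:\nabla_x^2F+8\pi r^2\Lambda F^2,
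\]
with coefficients that are close to $A_V$ and uniformly Lipschitz in $x$. The Krylov--Safonov estimate \cite{KS} bounds $F$ in $C^\alpha$ in the interior, with $\alpha\in(0,1)$ depending only on $A_V$. The interior Schauder estimate of \cite{Br} needs H\"older continuity of the coefficients and of the source in $x$ only. It therefore bounds $F(1,\cdot)$ in $C^{2,\alpha}(B(0,1))$.

This proves the bounds on $\nabla^jf_t$ in \eqref{f2}, in fact on $B_{3\rho/2}$. On the same ball, for $j\le3$,
\[
r^j|\nabla^jg_t|\lesssim r^{-3}\mu(B_{2\rho})+O(r^\infty)\lesssim\Lambda .
\]
To estimate $\nabla\bK_t$, split the convolution at distances $r$ and $\rho$, and put the derivative on $f_t$ in the innermost part. This gives
\[
|\nabla\bK_t|\lesssim\Lambda\log(2\rho/r)+\rho^{\eta-2}\lesssim r^{\eta/2-2}.
\]

\emph{Step 3: duality.} Let $\eps=r^{\eta/30}$ and $v_0\in B_{5\rho/4}$. Let $\chi$ now equal one on $B_{2\rho}$ and be supported in $B_{3\rho}$. We use \eqref{weak} on $(0,t)$ with
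\[
\phi_\tau(w)=\chi(w)\,G_{t-\tau+\eps^2t}(v_0-w).
\]
Then $\partial_\tau\phi+A_V:\nabla^2\phi=O(r^\infty)$ and $|\nabla^j\phi|\lesssim(\eps r)^{-3-j}$. The gradient bounds of Step 2 give
\[
\int\phi_tf_t=f_t(v_0)+O(\eps\Lambda),\qquad \int\phi_0\,d\mu=g_t(v_0)+O(\eps\Lambda).
\]
Consider the term containing $\bA-A_V$, together with the part of the $K$ term in which both points lie in $B_{6\rho}$. By \eqref{m1}, \eqref{m3} and \eqref{small}, they contribute at most a constant times
\[
(\eps r)^{-5}M(6\rho)\int_0^t\big(N_{6\rho}(\tau)+\rho^{\eta/4}\big)\,d\tau\lesssim\eps^{-5}r^{\eta/5}\Lambda=\eps\Lambda .
\]
In the rest of the $K$ term, one point lies in $B_{3\rho}$ and the other lies outside $B_{6\rho}$. By \eqref{m2}, its contribution is $\lesssim(\eps r)^{-4}M(6\rho)\rho^{\eta-1}t\lesssim\eps\Lambda$. Thus $|f_t-g_t|\lesssim\eps\Lambda$ on $B_{5\rho/4}$.

Interpolating with the $C^{2,\alpha}$ bounds on balls of radius $r$, we get
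\[
r^j|\nabla^j(f_t-g_t)|\lesssim\eps^{\alpha/(2+\alpha)}\Lambda\quad\text{on }B_\rho,\qquad j\le2 .
\]
None of the exponents gained so far depends on $\kappa$. Hence \eqref{f1} and \eqref{f2} hold once $40\kappa\le\eta\alpha/(30(2+\alpha))$.

Finally,
\[
E_t=-(\bA_t-A_V)\nabla\log f_t-A_V\nabla\log(f_t/g_t)+\bK_t .
\]
On $\Omega_t$ we have $f_t/g_t=1+O(r^{32\kappa})$. Each term of $rE_t$ and $r^2\nabla E_t$ is bounded by $r^{40\kappa}$ times at most three factors $\Lambda/f_t\le r^{-8\kappa}$. This gives \eqref{f3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:layer}]
Part (i) follows from Lemma \ref{lem:dim} and Proposition \ref{prop:freeze}.

For (ii), let $0<a\le b\le1$. Covering $B(w,b)$ by sets of diameter less than $a$ shows that
\[
\int_{B(w,b)}\frac{\mu(dV)}{\mu(B(V,a))}\le C(b/a)^3 .
\]
By Fubini's theorem,
\[
\int_{|V|<R}\frac{m(V,b)}{\mu(B(V,a))}\,\mu(dV)\le C_R\,(b/a)^3 .
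\]
Take $a=r_{k+1}$ and $b=C_0r_k^{1-\kappa}$, with $\kappa$ rational. By the Borel--Cantelli lemma, for $\mu$-a.e.\ $V$ the integrand is at most $r_k^{-4\kappa}$ for large $k$. At such a point, $\Lambda\lesssim r^{-3-5\kappa}\mu(B_r)$. On $B_{Lr}$ we then have
\[
g_t\gtrsim r^{-3}\mu(B_r)\gtrsim r^{5\kappa}\Lambda .
\]
By \eqref{f2}, $B_{Lr}\subset\Omega_t$ for small $t$, and \eqref{f3} applies.
\end{proof}

\section{Construction of the flow map}\label{sec:4}

In this section we assume $\mu(\Sigma)=0$, and we write $V=X_0$. Before proving Theorem \ref{thm:flow}, we show that almost every characteristic stays in the region where \eqref{f3} holds. Set
\[
Z_k=r_k^{-1}\sup_{t\le r_k^2}|X_t-V|,\qquad \omega_k=\int_{\cI_k}q_t(X_t)\,dt,\qquad W_k=\sum_{j\ge k}2^{k-j}\sqrt{\omega_j}.
\]
By \eqref{ent}, $\sum_{k<n}\EE\,\omega_k\le Cn$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{W}
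\frac1n\sum_{k<n}\EE W_k\le\frac Cn\sum_{i\ge0}2^{-i}\sqrt{n(n+i)}\le C .
\end{equation}

\begin{lemma}\label{lem:disp}
Almost surely, $|X_t-V|=o(t^{a/2})$ for every $a<1$, and $Z_k\le C(V)W_k$ for large $k$.
\end{lemma}
\begin{proof}
By the Borel--Cantelli lemma, $\omega_k\le k^3$ for large $k$. By \eqref{speed}, the length $\ell_k$ of $X$ on $\cI_k$ satisfies
\[
\ell_k^2\le\omega_k\int_{\cI_k}\Phi_t(X_t)\,dt .
\]
With \eqref{hardy}, this gives $r_kZ_k<r_k^{1/3}$ for large $k$.

Suppose that $r_kZ_k<r_k^a$ for large $k$, where $0<a<1$. Then \eqref{m1} and \eqref{m2}, applied with radius $r_k^a$, give
\[
\ell_k\lesssim\big(r_k+r_k^{a(1+\eta/2)}\big)\sqrt{\omega_k}.
\]
Summing the lengths, we may replace $a$ by any exponent below $\min\{1,a(1+\eta/2)\}$. Iteration reaches every $a<1$. Once $a(1+\eta/2)\ge1$, we have $\ell_k\lesssim r_k\sqrt{\omega_k}$, and so $Z_k\lesssim W_k$.
\end{proof}

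\begin{lemma}\label{lem:vac}
Almost surely, for every rational $\kappa$ allowed in Proposition \ref{prop:freeze} and all small $t$,
\[
f_t(X_t)\ge\tfrac1{16}r^{6\kappa}\Lambda,\qquad B(X_t,r^{1+7\kappa})\subset\Omega_t .
\]
\end{lemma}
\begin{proof}
Let $\mathcal C_t(v)$ be the covariance matrix of the probability measure $G_t(v-w)\mu(dw)/g_t(v)$. Direct differentiation gives
\begin{equation}\label{cov}
\nabla^2\log g_t(v)=-\frac{A_V^{-1}}{2t}+\frac{A_V^{-1}\mathcal C_t(v)A_V^{-1}}{4t^2}.
\end{equation}
If $g_t(v)\gtrsim r$, then splitting the second moment at $|v-w|=Cr\sqrt{\log(1/r)}$ gives
\begin{equation}\label{logb}
|\nabla^2\log g_t(v)|\lesssim r^{-2}\log(1/r).
\end{equation}

Let $\rho_k$ and $\Lambda_k$ be the values in \eqref{scales} at $r=r_k$, and put $a_k=r_k^{6\kappa}\Lambda_k$. On $\cI_k$ we have $\Lambda\le16\Lambda_k$. Fix an integer $R$. Call $t\in\cI_k$ \emph{bad} if
\[
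|X_t|<R,\qquad |X_t-V|\le\rho_k,\qquad f_t(X_t)\le2a_k .
\]
At a bad time, $f_t(X_t)\le2r_k^{5\kappa-3}\nu_{C_0\rho_k}(B(X_t,2C_0\rho_k))$. Since $X_t$ has density $f_t$,
\[
\PP(t\text{ is bad})\le2r_k^{5\kappa-3}\int_{|v|<R}\nu_{C_0\rho_k}(B(v,2C_0\rho_k))\,dv\le C_R\,r_k^{2\kappa}.
\]
Apply Fubini's theorem and the Borel--Cantelli lemma, and then take $R>|V|$ and use Lemma \ref{lem:disp}. We find that almost surely, for large $k$,
\begin{equation}\label{short}
|\{t\in\cI_k:f_t(X_t)\le2a_k\}|\le r_k^{2+\kappa}.
\end{equation}

Whenever $t\in\cI_k$ and $f_t(X_t)\ge a_k$, the point $X_t$ lies in $\Omega_t$, and $g_t(X_t)\gtrsim r$. At such times, \eqref{f3} and \eqref{logb} give
\[
\Big|\frac d{dt}\log f_t(X_t)\Big|=|\nabla\cdot U_t(X_t)|\lesssim k\,r_k^{-2}.
\]
A passage between the levels $a_k$ and $2a_k$ therefore takes a time $\gtrsim r_k^2/k$. By \eqref{short}, for large $k$ there is no such passage in $\cI_k$, and $f_t(X_t)$ exceeds $2a_k$ somewhere in $\cI_k$. Hence $f_t(X_t)>a_k$ throughout $\cI_k$, which is the first claim. The second follows from $|\nabla f_t|\lesssim\Lambda/r$ and $|X_t-V|=o(\rho)$.
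\end{proof}

Next we show that branching forces $\mu$ to be flat at most scales. For a dyadic cube $Q$ of side $r_k$, set
\[
w_Q=\int\Big(1+\frac{\dist(w,Q)}{r_k}\Big)^{-4}\mu(dw),\qquad
\beta(Q)=\frac1{w_Q}\min_{P}\int_Q\frac{\dist(w,P)^2}{r_k^2}\,\mu(dw),
\]
where $P$ ranges over affine planes. Then $\beta\le3$, and $\sum_Qw_Q\le C$ in each generation. Let $Q_k(V)$ be the cube of side $r_k$ that contains $V$.

\begin{proposition}\label{prop:flat}
Let $\mathcal B$ be the set of $V$ for which $\PP_V$ is not a Dirac mass. Then
\[
\frac1n\sum_{k<n}\int_{\mathcal B}\beta(Q_k(V))\,\mu(dV)\longrightarrow0 .
\]
\end{proposition}
\begin{proof}
Let $(X,Y)$ have law $\int\PP_V\otimes\PP_V\,\mu(dV)$, and put $\Delta=X-Y$. Both curves satisfy the two preceding lemmas. If $|\Delta_t|<r^{1+7\kappa}$, the segment $[X_t,Y_t]$ lies in $\Omega_t$, and we use the bound on $\nabla E_t$ in \eqref{f3}. Otherwise we use the bound on $E_t$ at both endpoints. In either case, for small $t$,
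\[
|E_t(X_t)-E_t(Y_t)|\lesssim t^{4\kappa-1}|\Delta_t| .
\]

Let $|z|_V^2=z\cdot A_V^{-1}z$. Let $\lambda_t\ge0$ be the minimum over $v\in[X_t,Y_t]$ of the least eigenvalue of $\mathcal C_t(v)/t$. On the event $X\ne Y$, we have $\Delta_t\neq0$ for all $t>0$. Since $U=-A_V\nabla\log g+E$, formula \eqref{cov} gives, on some interval $(0,t_1]$,
\[
\frac d{dt}\log\frac{|\Delta_t|_V}{\sqrt t}\le-c\,\frac{\lambda_t}t+Ct^{4\kappa-1}.
\]
Integrate from $r_n^2$ to $t_1$. By Lemma \ref{lem:disp}, $\log_+(|\Delta_{r_n^2}|_V/r_n)=o(n)$. Hence
\begin{equation}\label{on}
\int_{r_n^2}^{t_1}\lambda_t\,\frac{dt}t=o(n)\qquad\text{a.s.\ on }\{X\ne Y\}.
\end{equation}

Fix $L$, and suppose that $Z_k(X),Z_k(Y)\le L$. Let $t\in\cI_k$, $v\in[X_t,Y_t]$ and $Q=Q_k(V)$. The weight $\exp(-|v-w|_V^2/4t)$ is bounded below for $w\in Q$. It is bounded above everywhere by $C(1+\dist(w,Q)/r_k)^{-4}$. Both constants depend only on $V$ and $L$. The least eigenvalue of a covariance matrix is the least mean square distance to a plane. Therefore
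\[
\lambda_t\ge c(V,L)\,\beta(Q_k(V)),\qquad t\in\cI_k .
\]
By \eqref{on}, these indices $k$ contribute $o(1)$ to the average $\frac1n\sum_{k<n}\beta(Q_k(V))$.

By Lemma \ref{lem:disp}, the other indices contribute at most
\[
o(1)+\frac{C(V)}L\cdot\frac1n\sum_{k<n}\big(W_k(X)+W_k(Y)\big).
\]
Since $L$ is arbitrary, \eqref{W} shows that the average tends to zero in probability on $\{X\ne Y\}$. The law of $V$ restricted to this event is equivalent to $\mu|_{\mathcal B}$. As $\beta$ is bounded, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
The hypothesis gives $\mu(\Sigma)=0$. We first show that $\mu(\mathcal B)=0$.

By the covering argument of Lemma \ref{lem:dim}, every $V$ outside a set of dimension at most two satisfies $\mu(B(V,a))=O(a^{2+\theta})$ for some $\theta>0$. Suppose that $\mu(\mathcal B)>0$. Then there is a bounded set $F\subset\mathcal B$ of positive measure on which this estimate holds uniformly, with a single $\theta$. Let $\hat\mu=\mu|_F/\mu(F)$. Let $\mathsf h_k$ be the Shannon entropy, in base two, of $\hat\mu$ on the dyadic cubes of side $r_k$. Each such cube has $\hat\mu$-measure at most $Cr_k^{2+\theta}$, so
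\begin{equation}\label{hn}
\mathsf h_n\ge(2+\theta)n-C .
\end{equation}

Fix $p\in\mathbb N$ and $\eps>0$. For a cube $Q$ of side $r_k$, choose a plane attaining $\beta(Q)$. Let $Q'$ be the union of the subcubes of side $r_{k+p}$ whose distance to this plane is at most $r_{k+p}$. Of the $8^p$ subcubes, at most $C4^p$ belong to $Q'$, and
\[
\mu(Q\setminus Q')\le4^p\beta(Q)w_Q .
\]
Condition on $Q$ and on membership in $Q'$. With an absolute constant $C_1$, this gives
\[
\mathsf h_{k+p}-\mathsf h_k\le2p+C_1+3p\Big(\hat\mu\{V:\beta(Q_k(V))>\eps\}+\frac{C4^p\eps}{\mu(F)}\Big).
\]
The sum of the left side over $k<n$ is at least $p(\mathsf h_n-\mathsf h_p)$. Divide by $n$ and let $n\to\infty$, using \eqref{hn} and Proposition \ref{prop:flat}. Then let $\eps\to0$. We obtain $(2+\theta)p\le2p+C_1$, which fails for large $p$.

Thus $\PP_V=\delta_{T(V,\cdot)}$ for a Borel map $T$ and $\mu$-a.e.\ $V$. This is (i). Choose a Borel set $F_0$ of full $\mu$-measure on which $T(V,\cdot)$ is a characteristic starting at $V$. Distinct characteristics do not meet at positive times, so $T(\cdot,t)$ is injective on $F_0$. Its image has full measure for $f_t>0$, and hence full Lebesgue measure. This is (ii).

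In (iii), absolute continuity implies that for $\mu$-a.e.\ $V$ we have $T'(V,t)=T(V',t)$ for some $V'\in F_0$. The two characteristics then coincide, and so $V'=V$.
\end{proof}

\section{Exact density computation}\label{sec:5}

\subsection{The exact score}

\begin{theorem}\label{thm:dens}
Let $f$ be a regular solution with datum $\mu=f_0\,dv$. For $\mu$-a.e.\ $V$, we have $f_t(T(V,t))\to f_0(V)$ as $t\to0$. The integral in \eqref{dens} converges as an improper integral at zero, and \eqref{dens} holds for all $t>0$.
\end{theorem}
\begin{proof}
Let $V$ be a Lebesgue point of $f_0$, with $f_0(V)>0$, at which Theorem \ref{thm:layer}(ii) holds. On every parabola $|v-V|\le L\sqrt t$, we have $g_t\to f_0(V)$ and $\sqrt t\,\nabla g_t\to0$ uniformly. Therefore $f_t\to f_0(V)$ and $\sqrt t\,U_t\to0$ there. The boundary of the parabola moves outward with speed $L/(2\sqrt t)$, so no characteristic leaves it at small times.

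By \eqref{W}, Fatou's lemma and Lemma \ref{lem:disp}, $\liminf_kZ_k<\infty$ almost surely. So $T(V,t)$ lies in a fixed parabola along a sequence $t\to0$, and hence for all small $t$. This proves the first claim. For the rest, integrate
\[
\frac d{d\tau}\log f_\tau(T(V,\tau))=-(\nabla\cdot U_\tau)(T(V,\tau))
\]
over $[\eps,t]$ and let $\eps\to0$.
\end{proof}

\subsection{Learned scores}

Let $f$ be a regular solution whose datum $f_0$ has finite entropy. Fix a final time $t_*$ and a random variable $V$ with density $f_0$. Given learned scores $s^n$, the score-based Landau equation of \cite{HW} is
\begin{equation}\label{learn}
\dot X^n_t=U^n_t(X_t^n),\qquad U_t^n=-\int A(v-v_*)(s^n_t-s^n_{t,*})f^n_{t,*}\,dv_*,\qquad X_t^n\sim f_t^n .
\end{equation}
We consider absolutely continuous solutions on $[0,t_*]$ with uniformly bounded second moments. We assume that $\sup_tI(f^n_t)<\infty$ for each $n$, with no uniformity in $n$. At time zero we assume that $X_0^n\to V$ in probability and $H(f^n_0)\to H(f_0)$. For example, $X^n_0$ may be $V$ plus small Gaussian noise, or $V$ itself if $I(f_0)<\infty$.

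With $\delta^n=\nabla\log f^n-s^n$, define the loss
\[
\mathcal L_n=\frac12\int_0^{t_*}\!\!\iint(\delta^n-\delta_*^n)\cdot A(v-v_*)(\delta^n-\delta^n_*)f^nf^n_*\,dv\,dv_*\,dt .
\]
By Hardy's inequality, it is related to the unweighted loss of \cite{HW} by
\[
\mathcal L_n\le2\int_0^{t_*}I(f^n_t)^{1/2}\int|\delta^n_t|^2f_t^n\,dv\,dt .
\]

\begin{theorem}\label{thm:learn}
Suppose that $\mathcal L_n\to0$, and that $f^n_t\rightharpoonup f_t$ weakly for each $t\le t_*$. Then
\[
\sup_{t\le t_*}|X^n_t-T(V,t)|\to0\quad\text{in probability}.
\]
For each $t\le t_*$, we also have $f_t^n\to f_t$ in $L^1$ and $H(f^n_t)\to H(f_t)$. Moreover, in probability,
\[
f^n_t(X^n_t)\to f_t(T(V,t)),\qquad \frac{f_0^n(X^n_0)}{f_t^n(X^n_t)}\to J(V,t).
\]
\end{theorem}

When the learned flow is a diffeomorphism, the last ratio is its Jacobian determinant. This is the quantity that Algorithm 2 of \cite{HW} computes from $\nabla s^n$.

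\begin{proof}
\emph{Step 1: entropy and dissipation.} We use an energy--dissipation argument as in \cite{SS}. Let $F^n=f^nf_*^n$ and
\[
u^n=\sqrt2\,A^{1/2}(\nabla-\nabla_*)\sqrt{F^n},\qquad \tilde u^n=\sqrt{F^n/2}\;A^{1/2}(s^n-s^n_*).
\]
Define $F$ and $u$ in the same way from $f$. In $L^2(dt\,dv\,dv_*)$,
\[
\|u^n\|^2=\int_0^{t_*}D(f^n_t)\,dt,\qquad \|u^n-\tilde u^n\|^2=\mathcal L_n .
\]
The chain rule applies as in Section \ref{sec:2}, and gives
\[
H(f_t^n)+\int_0^t\!\!\iint u^n\cdot\tilde u^n=H(f_0^n).
\]
The second moment bounds $H$ from below, so $u^n$ is bounded in $L^2$. Hence, uniformly in $t$,
\[
H(f_t^n)+\int_0^tD(f^n_\tau)\,d\tau=H(f_0)+o(1).
\]

Both $H$ and $D$ are weakly lower semicontinuous under a second moment bound. For $D$ this follows from
\[
D(f)=\sup_\psi\iint F\Big[-(\nabla-\nabla_*)\cdot(A^{1/2}\psi)-\tfrac12|\psi|^2\Big],
\]
where $\psi$ ranges over test fields supported off the diagonal. Lower semicontinuity of $H$ and \eqref{ent} also give $H(f_t)+\int_0^tD(f_\tau)\,d\tau\ge H(f_0)$. It follows that $H(f^n_t)\to H(f_t)$ and $\|u^n\|\to\|u\|$.

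Pinsker's inequality gives
\[
\tfrac18\|f_t^n-f_t\|_{L^1}^2\le\tfrac12H(f^n_t)+\tfrac12H(f_t)-H\big(\tfrac12(f^n_t+f_t)\big).
\]
By lower semicontinuity, $f_t^n\to f_t$ in $L^1$. Thus $\sqrt{F^n}\to\sqrt F$ in $L^2$, and $u^n\rightharpoonup u$. Since the norms converge, both $u^n$ and $\tilde u^n$ converge strongly to $u$.

\emph{Step 2: fluxes.} Desvillettes' inequality \cite{Des} states that
\[
\int\jv^{-3}|\nabla\sqrt f|^2\le C(1+D(f))
\]
for probability densities, where $\jv=(1+|v|^2)^{1/2}$ and $C$ depends only on bounds for the energy and the entropy. With the local Hardy inequality, it gives
\[
\int_{|v-v_*|<1}\frac{f^n_*}{|v-v_*|^{2}}\,dv_*\le C\jv^3(1+D(f^n)).
\]
For $\eps<1$, H\"older's inequality then yields
\[
\iint_{|v-v_*|<\eps}\frac{F^n}{|v-v_*|}\le\eps^{1/3}\iint_{|v-v_*|<1}\frac{F^n}{|v-v_*|^{4/3}}\le C\eps^{1/3}(1+D(f^n))^{2/3}\int\jv^2f^n .
\]
Therefore $\sqrt{F^n}A^{1/2}\to\sqrt FA^{1/2}$ in $L^2$. Consequently
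\[
f^nU^n=-\sqrt2\int\sqrt{F^n}A^{1/2}\tilde u^n\,dv_*\longrightarrow fU\qquad\text{in }L^1([0,t_*]\times\R^3).
\]

\emph{Step 3: trajectories.} The $L^1$ convergence of densities and fluxes gives
\[
\lim_{R\to\infty}\limsup_n\iint_{|U^n|>R}|U^n|f^n=0 .
\]
So the laws of $(V,X^n)$ are tight in $\R^3\times C([0,t_*])$. Let $(V,X)$ be a limit point. Then $X_0=V$ and $X_t\sim f_t$. For a continuous compactly supported field $b$,
\[
\EE\sup_t\Big|X^n_t-X^n_0-\int_0^tb_\tau(X^n_\tau)\,d\tau\Big|\le\iint|U^n-b|f^n\longrightarrow\iint|U-b|f .
\]
Pass to the limit, and then let $b\to U$ in $L^1(f\,dv\,dt)$. This shows that $X$ is a characteristic on $[0,t_*]$. By the argument of Lemma \ref{lem:P} and by Theorem \ref{thm:flow}, $X=T(V,\cdot)$. The limit is a function of the fixed first coordinate, so Lusin's theorem upgrades convergence in law to convergence in probability.

Finally,
\[
\EE\Big|\frac{f_t(X_t^n)}{f_t^n(X_t^n)}-1\Big|\le\|f^n_t-f_t\|_{L^1}\to0 .
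\]
Since the laws of $X_t^n$ converge in total variation, Lusin's theorem also gives $f_t(X^n_t)\to f_t(T(V,t))$ in probability. Both facts hold at $t=0$ as well. Theorem \ref{thm:dens} completes the proof.
\end{proof}

\begin{remark}
The weak convergence in Theorem \ref{thm:learn} is a hypothesis. It specifies which solution is being approximated, since uniqueness for \eqref{landau} is not known in this generality. It holds automatically whenever a KL estimate such as that of \cite{Ilin} applies.
\end{remark}

\section{An example: data on a surface}\label{sec:6}

The Rosenbluth test in \cite{HW} starts from a spherical shell of positive thickness. For a shell of zero thickness, and of any smooth shape, there is no flow map.

\begin{theorem}[Branching]\label{thm:branch}
Let $\Gamma$ be the boundary of a bounded $C^2$ domain, with outer normal $n$. Let $f$ be a regular solution with datum $\mu=\vartheta\,\mathcal H^2|_\Gamma$, where $\vartheta$ is positive and Lipschitz. Put $\sigma(V)^2=2\,n(V)\cdot A_Vn(V)$. Then, $\PP$-almost surely,
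\[
X_t=V+\frac{2\sqrt t\,\xi}{\sigma(V)}A_Vn(V)+o(\sqrt t),
\]
where $\xi$ is a standard Gaussian variable independent of $V=X_0$. In particular, $\PP_V$ has no atoms for $\mu$-a.e.\ $V$, and \eqref{flow} has no solution.
\end{theorem}
\begin{proof}
We have $\mu(\Sigma)=0$, so Section \ref{sec:4} applies. Fix $V$ and a small rational $\kappa$. Replacing $\mu$ by $\vartheta(V)$ times the area measure of the tangent plane turns $g_t$ into
\[
g^0_t(v)=\frac{\vartheta(V)}{\sqrt{2\pi\sigma^2t}}\exp\Big(-\frac{(n\cdot(v-V))^2}{2\sigma^2t}\Big).
\]
Over the tangent disc of radius $2\rho$, $\Gamma$ is a graph of height $O(\rho^2)$, and $\mu$ has density $\vartheta(V)+O(\rho)$. The remaining parts of the two measures contribute $O(r^\infty)$ on $B_\rho$. Hence, on $B_\rho$,
\[
|g_t-g_t^0|+r|\nabla(g_t-g_t^0)|\lesssim\rho^2\big(\rho^2r^{-4}+\rho r^{-3}\big)\lesssim r^{-4\kappa}.
\]
Here $\Lambda\gtrsim r^{-1}$. So Lemma \ref{lem:vac} and \eqref{f3} give $g_t(X_t)\gtrsim r^{6\kappa-1}$. Since $|\nabla\log g^0_t|\lesssim r^{-1-\kappa}$ on $B_\rho$, we get
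\[
|\nabla\log g_t-\nabla\log g^0_t|(X_t)\lesssim r^{-11\kappa}.
\]
Put $y_t=n\cdot(X_t-V)$. Using \eqref{f3} once more,
\[
\dot X_t=\frac{y_t}{\sigma^2t}A_Vn+O(t^{8\kappa-1/2}),\qquad \frac d{dt}\frac{y_t}{\sqrt t}=O(t^{8\kappa-1}).
\]
Thus $\xi=\lim_{t\to0}y_t/(\sigma\sqrt t)$ exists, and the expansion follows by integration.

It remains to find the law of $(V,\xi)$. In a tubular neighborhood of $\Gamma$, let $\pi_\Gamma$ be the nearest point projection and $d_\Gamma$ the signed distance. Since $d_\Gamma(X_t)=y_t+O(\rho^2)$,
\[
\big(\pi_\Gamma(X_t),\,d_\Gamma(X_t)/\sqrt t\big)\to(V,\sigma(V)\xi)\qquad\text{almost surely}.
\]
Where it is defined, the pair on the left has the sub-probability density
\[
\big(1+O(\sqrt t|\zeta|)\big)\sqrt t\,f_t\big(V+\sqrt t\,\zeta\,n(V)\big)
\]
with respect to $\mathcal H^2(dV)\,d\zeta$. By Theorem \ref{thm:layer}(ii), this converges almost everywhere to $\vartheta(V)(2\pi\sigma^2)^{-1/2}e^{-\zeta^2/2\sigma^2}$. The limit is a probability density, so Scheff\'e's lemma identifies it as the density of $(V,\sigma(V)\xi)$.
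\end{proof}

\section{Conclusion}\label{sec:7}

We have shown that regular solutions of the Landau--Coulomb equation are transported by a unique invertible flow whenever the datum does not charge sets of dimension at most two, and that this fails for data on smooth surfaces. The proof rests on a description of the initial layer outside a set of dimension one. For integrable data, it justifies the flow map and the density formula used in score-based particle methods.

Several questions remain. We do not give a necessary and sufficient condition for branching among measures of dimension at most two. Theorem \ref{thm:learn} has no rate, and it concerns the continuous-time mean-field equation \eqref{learn} rather than finitely many particles. It would also be interesting to know whether Theorem \ref{thm:layer} can help to prove uniqueness for supercritical data.

\appendix
\section{Proof of Proposition \ref{prop:exist}}\label{app}

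We follow \cite{Ji}, replacing the entropy bound used there by a geometric nondegeneracy condition.

Approximate $\mu$ by Gaussian mollifications of its normalized truncations. By \cite[Theorem 1.2]{GS}, each approximation generates a global smooth solution. This solution is positive and of Schwartz class for $t>0$, and its Fisher information is nonincreasing. Put $z=v-v_*$ and $b_i=\mathbf e_i\times z$. By \cite[Lemma 3.4 and the proof of Theorem 1.2]{Ji}, these solutions satisfy
\[
-\frac{dI}{dt}\ge c\sum_{i,j}\iint|z|^{-5}\big|b_i\cdot\nabla_v\big(b_j\cdot(s-s_*)\big)\big|^2ff_*,
\]
with an absolute constant $c>0$. The expression inside the square equals $b_i\cdot(\nabla s)b_j+O(|z||s-s_*|)$. Also $\sum_{i,j}|b_i\cdot Bb_j|^2=|z|^4|\Pi B\Pi|^2$ for every matrix $B$. So for each $c_0>0$,
\begin{equation}\label{ji}
-\frac{dI}{dt}\ge c\iint_{|z|\ge c_0}\frac{|\Pi(z)\,\nabla s(v)\,\Pi(z)|^2}{|z|}ff_*-C(c_0)\,I .
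\end{equation}

\emph{Coercivity.} Choose small balls $O_1,\dots,O_4$ around four affinely independent points of $\operatorname{supp}\mu$, and let $w_i\in O_i$. One of the barycentric coordinates of $v$ with respect to the $w_i$ has size at least $c\jv$. Hence three of the vectors $z_i=v-w_i$, say the first three, have a determinant $\mathsf d$ with $|\mathsf d|\ge c\jv$.

Let $y_1=z_2\times z_3$, and define $y_2,y_3$ cyclically. Then $|y_i|\le C\jv$. Since $\mathsf d=z_i\cdot y_i$, it follows that $|z_i|\ge c_0$ for some $c_0>0$. For a symmetric matrix $B$,
\[
B=\mathsf d^{-2}\sum_{i,j\le3}(y_i\cdot By_j)\,z_i\otimes z_j .
\]
Any pair $y_i,y_j$ is orthogonal to one of the $z_k$, so
\[
|B|\le C\jv^2\max_{k\le3}|\Pi(z_k)B\Pi(z_k)| .
\]
Now average over the $w_i$ with respect to $f$. As long as each $f(O_i)$ is bounded below, the choices $B=\nabla s$ and $B=x\otimes x$ give
\begin{equation}\label{coer}
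\frac{dI}{dt}+c\,\mathcal J\le CI,\quad\text{where }\mathcal J=\int\jv^{-5}|\nabla s|^2f,\qquad\text{and}\qquad\bA\succeq c\jv^{-3}\,\mathrm{Id}.
\end{equation}

\emph{Uniform bounds.} Let $M_5=\int\jv^5f$. Since $I=-\int f\,\nabla\cdot s$, we have $I^2\le3M_5\mathcal J$. Fix cutoffs $\psi_i\in C_c^\infty(O_i)$ with $\int\psi_i\,d\mu>0$. Consider the maximal initial subinterval of $[0,1]$ on which $M_5$ is at most twice its initial value and each $\int\psi_if$ is at least half its initial value. On this interval, \eqref{coer} gives $I\le C/t$.

By \eqref{weak} and Hardy's inequality,
\[
|M_5'|\le C\sqrt I\,M_5,\qquad \Big|\frac d{dt}\int\psi_if\Big|\le C\sqrt I .
\]
Since $t^{-1/2}$ is integrable, the interval contains some $[0,t_0]$ that is independent of the approximation. Thus $\int_{t/2}^t\mathcal J\le C/t$ for $t\le t_0$. By monotonicity, $I\le C(1+1/t)$ for all $t$.

For a cutoff $\chi$, write $f|s|^4=|s|^2s\cdot\nabla f$, integrate by parts, and use Young's inequality. This gives
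\[
\int\chi^4f|s|^4\le C\int\chi^4f|\nabla s|^2+C\int|\nabla\chi|^4f .
\]
Since $\nabla^2\sqrt f=\sqrt f\,(\frac12\nabla s+\frac14s\otimes s)$, (A.3) holds uniformly along the approximation.

\emph{Passage to the limit.} For $t\ge t_0$ the entropy is uniformly bounded. The lower bound on $\bA$ in \eqref{coer} therefore persists, by \cite[Lemma 2.8]{Ji}. Away from $t=0$, $f$ is bounded in $L^1\cap L^3$, $\bA$ is bounded, and $\bK$ is bounded in $L^6$, all uniformly in time. The local estimates of \cite{AS}, applied to $\partial_tf=\nabla\cdot(\bA\nabla f-\bK f)$, give uniform local H\"older bounds. Repeated use of \cite{Br} bounds all $v$-derivatives locally, and \eqref{nondiv} then bounds their time derivatives.

A subsequence therefore converges locally uniformly, with all $v$-derivatives. The energy bound preserves the mass and gives convergence of the coefficients. So the limit is a classical solution, and it is positive by the strong maximum principle. It satisfies (A.3) by Fatou's lemma, and it attains the datum $\mu$ by \eqref{weak2}. \qed

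\medskip
The argument uses only that the approximating data generate solutions as in \cite{GS} and converge weakly to $\mu$ with bounded fifth moments. In particular, the solutions constructed in \cite{Ji} are regular.

\end{document}
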